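# Crystals, ranks and uniform flocks: optimal formations of dense active Brownian swarms at strong coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that pay both for collisions and for steering can economize in two ways: they can align their headings, and they can choose where to stand. Borra, Cencini and Celani found the best tradeoff for a spatially homogeneous swarm of active Brownian particles in the plane. We give collisions a finite range, with a cost that is uniform over a disc, and ask which spatial formation is optimal. We solve the $N$-body control problem to leading order when density, domain size and coupling $h$ all diverge, without assuming independence or homogeneity. The answer depends on the dimensionless speed $v$. For $v\ll h^{3/4}$ the agents gather in clusters on a triangular lattice. For $h^{3/4}\ll v\ll h$ they advance in straight, equally spaced ranks. For $v\gg h$ the swarm is uniform. The optimal costs are $(\sqrt3/2\pi)^{1/2}$, $(2/\pi)^{1/2}$ and $1$ times the homogeneous one, and every asymptotically optimal strategy converges locally to the corresponding formation.

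## 1. Introduction

Moving groups often have a shape as well as a direction: geese fly in lines, and locusts advance in fronts. The direction has a classical explanation in the local alignment rule of the Vicsek model [1]. Borra, Cencini and Celani [2] showed that such a rule can be obtained from an objective. Their agents are active Brownian particles that pay for turning and for meeting at an angle. The optimal control solves a linear many-body equation [3], which they treat by assuming that the agents are independent and uniformly distributed. They find a flocking transition governed by a single tradeoff parameter $h$, and a sinusoidal control that becomes optimal as $h\to\infty$. Homogeneity removes the speed of the agents from the problem.

Here we let the agents choose their positions too. Does an optimal swarm adopt a formation? If so, which one, and how much does it save? These questions require a length scale, so we spread the contact cost of [2] uniformly over a disc, the interaction neighbourhood of [1].

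Several lines of work come close. The homogeneous problem is related to the Kuramoto mean-field game, whose synchronized states are now well understood [4–6], but which has no spatial variable. Active particles conditioned on a large active work are found to align, and this has been analysed by optimal control [7, 8]. Moving layers, or active smectics, appear in hydrodynamic theories and in simulations with prescribed interactions [9, 10]. In equilibrium, penetrable spheres form crystals of clusters [11], and Sütő [12] proved that their ground states pile particles on a close-packed lattice. His result is the closest rigorous antecedent, and the geometry of our slow regime is the same as his. Self-propelled agents, however, must pay to stay in place, and the price is very different along and across the direction of motion. This produces two speed scales and, between them, a formation in ranks. To our knowledge neither the scales nor the optimality of ranks has been established before.

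In Sec. 2.1 we set up the problem, and in Sec. 2.2 we state the optimal cost and formation of a large dense swarm at strong coupling. We then construct strategies that achieve this cost (Sec. 2.3) and derive restrictions that every cheap strategy obeys (Sec. 2.4). These reduce the lower bound to plane geometry, which we solve for ranks in Sec. 2.5 and for the other two regimes in Sec. 2.6. Section 3 compares the result with the homogeneous flock and treats a fixed number of agents at weak noise. Section 4 discusses what remains open. The longer derivations are in the Appendices.

## 2. Optimal formations for collisions of finite range

### 2.1. The control problem

We take the pure collision model of [2], with $g_0=g_1=g$, and replace its Dirac kernel by $\mathbf 1_{|x|<R}/(\pi R^2)$. The agents have speed $u_0$ and rotational diffusivity $D$. We measure length, time and cost rate in units of $R$, $1/D$ and $D^2$ (Table 1). The $N$ agents move on a square torus of side $L>2$ according to

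$$dx_i=v\,\mathbf n(\theta_i)\,dt,\qquad d\theta_i=f_i\,dt+\sqrt2\,d\xi_i. \tag{1}$$

Here $\mathbf n(\theta)=(\cos\theta,\sin\theta)$ and the $\xi_i$ are independent Wiener processes. We also write $\mathbf n^\perp(\theta)=(-\sin\theta,\cos\theta)$. The cost per unit time is

$$C=\frac12\sum_i f_i^2+J\sum_{i<j}\mathbf 1_{|x_i-x_j|<1}\,\bigl[1-\cos(\theta_i-\theta_j)\bigr]. \tag{2}$$

| Parameter | Meaning |
|---|---|
| $v=u_0/(DR)$ | speed |
| $J=g/(\pi R^2D^2)$ | coupling of two agents in contact |
| $\nu=N/L^2$ | number of agents per area $R^2$ |
| $h=\pi J\nu$ | tradeoff parameter of [2], with $N$ in place of $N-1$ |

*Table 1. Dimensionless parameters.*

A *strategy* is a smooth feedback $f$, depending on all positions and headings, together with a smooth positive probability density $P$ that is stationary for (1):

$$v\sum_i\mathbf n(\theta_i)\cdot\nabla_{x_i}P+\operatorname{div}_\theta(fP)=\Delta_\theta P. \tag{3}$$

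Brackets denote averages over $P$. The cost per agent is $c=\langle C\rangle/N$, and $c_*$ is its infimum over all strategies.

Independent, uniformly distributed agents do not feel the range of the kernel. Their best cost is therefore the one found in [2], which is $\sqrt h\,(1+o(1))$ for large $h$. (This follows from the cost formula and the Mathieu expansion given there. The coefficient $3/4$ printed in Sec. 2.4 of [2] appears to be a slip.)

### 2.2. Cost and shape of the optimal swarm

For the rest of Sec. 2 we consider any sequence of parameters with

$$h\to\infty,\qquad \nu\to\infty,\qquad L\to\infty. \tag{4}$$

No relation between the three rates is needed. We write $a\ll b$ for $a/b\to0$.

**Theorem 1.** *In the limit (4), $c_*/\sqrt h\to\sqrt\kappa$, where*

$$\kappa=\begin{cases}\sqrt3/(2\pi)&\text{if } v\ll h^{3/4},\\ 2/\pi&\text{if } h^{3/4}\ll v\ll h,\\ 1&\text{if } v\gg h.\end{cases}$$

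To describe the formation, draw a configuration from $P$ and look at it from an independent uniform point $X$ of the torus. This defines the *snapshot*

$$F_N=\frac1\nu\sum_i\delta_{(x_i-X,\;\theta_i)},$$

which we extend periodically to a random measure on $\mathbb R^2\times S^1$. Its position marginal $\rho_N$ has a translation-invariant law and mean density one. The snapshots are therefore tight for the vague topology. We denote by $F$ any subsequential limit in law, and by $\rho$ its position marginal.

**Theorem 2.** *In the limit (4), take any strategies with $c/c_*\to1$. Every limit $F$ has the following form almost surely.*

1. *(Crystal.) If $v\ll h^{3/4}$, then $\rho$ consists of atoms of mass $\sqrt3/2$ at all sites of a triangular lattice of spacing one.*
2. *(Ranks.) If $h^{3/4}\ll v\ll h$, then all the mass of $F$ has a single heading $\bar\theta$. For some offset $p$, the measure $\rho$ is length measure on the lines $\{x\cdot\mathbf n(\bar\theta)=p+k\}$, $k\in\mathbb Z$.*
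3. *(Uniform flock.) If $v\gg h$, then $\rho$ is Lebesgue measure.*

The two scales have a simple interpretation. At strong coupling a heading fluctuates by $h^{-1/4}$ and relaxes in a time $h^{-1/2}$. During that time the agent drifts sideways by $vh^{-3/4}$. Its forward speed changes only at second order in the angle, so it gains or loses a distance $vh^{-1}$. Between the two scales an agent can cheaply keep its row, but not its place within the row.

### 2.3. The price of holding a formation

For a probability density $r$ on the torus, put $I_k(r)=\int(\partial_kr)^2/r$ for $k=1,2$. The following bound, proved in Appendix A, describes a formation that travels along the first axis.

**Lemma 1.** *Let $\Gamma$ be a positive definite $N\times N$ matrix with equal diagonal entries and largest eigenvalue $\lambda$. Let $r_1,\dots,r_N$ be probability densities with smooth square roots. Let $p_{ij}$ be the probability that independent samples of $r_i$ and $r_j$ are at distance less than one. Then*

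$$Nc_*\le\frac12\operatorname{Tr}\Gamma^{-1}+\frac J2\sum_{i<j}p_{ij}\,(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij})+\frac{v^2\lambda^2}2\sum_i\bigl[\lambda I_1(r_i)+I_2(r_i)\bigr]. \tag{5}$$

Choose $\Gamma=\lambda\,\mathrm{Id}$ and all $r_i=r$, and put $\kappa'=p_{12}L^2/\pi$. Then

$$c_*\le\frac1{2\lambda}+\frac{h\kappa'\lambda}2+\frac{v^2\lambda^2}2\bigl[\lambda I_1(r)+I_2(r)\bigr]. \tag{6}$$

We take $\lambda=(\kappa h)^{-1/2}$, fix a small $\epsilon>0$, and choose $r$ as follows.

*Uniform flock.* For constant $r$ we have $\kappa'=1$ and $I_1=I_2=0$.

*Ranks.* Let $r$ depend only on the first coordinate, and consist of $k=\lfloor L/(1+\epsilon)\rfloor$ identical, equally spaced bumps of width $\epsilon$. Different strips are not in contact, so $p_{12}\le2/(kL)$ and $\limsup\kappa'\le2(1+\epsilon)/\pi$. Since $I_2=0$ and $I_1=O(\epsilon^{-2})$, the last term of (6) is $O(v^2h^{-3/2})$. This is $o(\sqrt h)$ when $v\ll h$.

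*Crystal.* Place identical bumps of diameter $\epsilon$ at the $k$ sites of a triangular lattice of spacing $1+\epsilon$ that lie in a square of side $L-2$. Then $p_{12}=1/k$ and $\kappa'\to\sqrt3(1+\epsilon)^2/(2\pi)$. The last term of (6) is $O(v^2/h)$, which is $o(\sqrt h)$ when $v\ll h^{3/4}$.

Letting $\epsilon\to0$ after the limit (4) proves the upper bounds in Theorem 1.

### 2.4. Restrictions on cheap strategies

The first restriction is that having neighbours is expensive, however the headings are correlated. The *contact graph* joins agents at distance less than one. Let $d_i$ be the degree of agent $i$.

**Lemma 2.** *For all parameter values, every strategy satisfies*

$$\sqrt J\,\Bigl\langle\sum_i\frac{d_i}{\sqrt{d_i+1}}\Bigr\rangle\le N\bigl(c+\sqrt{2c}\bigr). \tag{7}$$

The proof is in Appendix B. To pass to the limit, let $B_x$ be the open unit disc centred at $x$, let $Q=[0,1)^2$, and define

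$$S(\rho)=\mathbb E\int_Q\sqrt{\rho(B_x)}\;\rho(dx).$$

**Lemma 3.** *If $c=O(\sqrt h)$, every limit $\rho$ has a translation-invariant law and mean density one. Along the subsequence that defines it,*

$$S(\rho)\le\sqrt\pi\,\liminf\frac c{\sqrt h}. \tag{8}$$

*Proof.* Since $\sqrt{d+1}\le d/\sqrt{d+1}+1$, Lemma 2 gives

$$S(\rho_N)=\Bigl\langle\frac1N\sum_i\sqrt{\frac{d_i+1}\nu}\Bigr\rangle\le\sqrt{\frac\pi h}\,\bigl(c+\sqrt{2c}\bigr)+\frac1{\sqrt\nu}.$$

Translation invariance passes to the limit. It allows us to replace $\mathbf 1_Q$ in $S$ by a nonnegative continuous function of compact support and integral one. The indicator of an open disc is an increasing limit of nonnegative continuous functions. Hence the functional inside the expectation is vaguely lower semicontinuous, and (8) follows.

If a set $A$ has diameter less than one, then $\mathbb E\,\rho_N(A)^{3/2}\le|A|\,S(\rho_N)$. The local masses are thus uniformly integrable, and the mean density is preserved. ∎

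The second restriction is that a fast swarm cannot afford to undo the spreading caused by the noise.

**Lemma 4.** *Suppose $c=O(\sqrt h)$.*

*(a) If $v\gg h^{3/4}$, then $F$ is almost surely invariant under all sideways shifts $(x,\theta)\mapsto(x+\sigma\mathbf n^\perp(\theta),\theta)$, $\sigma\in\mathbb R$.*

*(b) If $v\gg h$, then $F$ is almost surely invariant under all translations of $x$.*

*(c) If $v\gg h^{3/4}$, then the law of $F$ is invariant under the forward motion $(x,\theta)\mapsto(x+\sigma\mathbf n(\theta),\theta)$, for each $\sigma>0$.*

The proof is in Appendix C. Notice that (a) and (b) concern each realization of $F$, whereas (c) concerns its law.

In view of (8), both theorems will follow if we show that $S(\rho)\ge\sqrt{\pi\kappa}$ in each regime, with equality only for the stated formation. We shall use the mass transport principle: if a random measure on $\mathbb R^2\times\mathbb R^2$ is invariant in law under joint translations, then $Q\times\mathbb R^2$ and $\mathbb R^2\times Q$ have the same expected mass.

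### 2.5. Ranks

Let $h^{3/4}\ll v\ll h$. In the coordinates $p=x\cdot\mathbf n(\theta)$ and $q=x\cdot\mathbf n^\perp(\theta)$, Lemma 4(a) says that $F=dq\otimes\Pi(dp,d\theta)$ for a locally finite measure $\Pi$. The swarm is thus a superposition of straight lines, each normal to its heading. At this stage the lines may have any directions and may cross.

Let $a_x=|x\cdot\mathbf n(\theta)-p|$ be the distance from $x$ to the line $(p,\theta)$. Summing the lengths of chords gives

$$\rho(B_x)=2\int\sqrt{(1-a_x^2)_+}\;d\Pi\;\ge\;2\int(1-a_x)_+\,d\Pi. \tag{9}$$

To treat all directions at once we use the probability density

$$\varphi(x)=\frac{\mathbf 1_{|x|<1/2}}{\pi\sqrt{1/4-|x|^2}}.$$

This is Archimedes' projection of the sphere, familiar from the solution of Tarski's plank problem for the disc [13]. Its integral along a line is one if the line passes at distance less than $1/2$ from the origin, and zero otherwise. Consequently the function $w=\varphi*\rho$ satisfies

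$$w(y)=\Pi\{a_y<1/2\},\qquad(\varphi*w)(x)=\int(1-a_x)_+\,d\Pi.$$

By (9) and Jensen's inequality, $\sqrt{\rho(B_x)}\ge\sqrt2\,(\varphi*\sqrt w)(x)$. We apply mass transport to the measure $\varphi(x-y)\sqrt{w(y)}\,\rho(dx)\,dy$. Since $\mathbb E\,w(0)=1$, we obtain

$$S(\rho)\ge\sqrt2\;\mathbb E\int_Q(\varphi*\sqrt w)\,d\rho=\sqrt2\;\mathbb E\,w(0)^{3/2}\ge\sqrt2. \tag{10}$$

This is the required bound for $\kappa=2/\pi$.

Suppose now that $S(\rho)=\sqrt2$. The last step of (10) forces $w(0)=1$ almost surely, so almost surely $w=1$ almost everywhere. Also, (9) must be an equality for $\rho$-almost every $x$, which means

$$\Pi\{0<a_x<1\}=0\quad\text{for }\rho\text{-almost every }x. \tag{11}$$

No point of a line in the support of $\Pi$ can then lie at a distance in $(0,1)$ from another such line. Otherwise the same would hold for all nearby points and nearby lines. These have positive measure for $\rho$ and $\Pi$ respectively, which contradicts (11). Two crossing lines always contain such a point. The distinct lines are therefore parallel and at least one unit apart.

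The open strips of width one around these lines are disjoint. On each strip $w$ equals the linear density of its line, and outside the strips $w$ vanishes. Since $w=1$ almost everywhere, the spacing and the linear density are both exactly one.

All headings are normal to the lines, so at most two opposite headings occur. By Lemma 4(c), the measure obtained by moving forward by $\sigma=1/4$ is again almost surely carried by lines of unit spacing. If both headings occurred, it would contain two lines at a distance in $\frac12+\mathbb Z$. Hence there is only one heading. This proves both theorems in the rank regime.

### 2.6. Crystal and uniform flock

Let $v\ll h^{3/4}$. We use the random selection behind the Caro–Wei bound [14], which in the continuum is Matérn's thinning [15]. Given $\rho$, take a Poisson process on $\mathbb R^2\times(0,\infty)$ with intensity $\rho(dx)\,dt$. Keep a point $(x,t)$ if there is no point in $B_x\times(0,t)$. The retained positions form a set $\Lambda$ with mutual distances at least one. By the Mecke formula [16], its intensity given $\rho$ is

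$$\int_0^\infty e^{-t\rho(B_x)}\,dt\;\rho(dx)=\frac{\rho(dx)}{\rho(B_x)}. \tag{12}$$

In a planar set with mutual distances at least one, every Voronoi cell has area at least $\sqrt3/2$. Equality holds only for the regular hexagon of inradius $1/2$ centred at the point [17]. By mass transport, the cells of the points of $\Lambda\cap Q$ have expected total area $\Pr(\Lambda\ne\emptyset)$. The mean density of $\Lambda$ is thus at most $2/\sqrt3$. Jensen's inequality now gives

$$S(\rho)\ge\Bigl(\mathbb E\int_Q\frac{\rho(dx)}{\rho(B_x)}\Bigr)^{-1/2}\ge\Bigl(\frac{\sqrt3}2\Bigr)^{1/2},$$

which is the required bound for $\kappa=\sqrt3/(2\pi)$.

In case of equality, $\rho(B_x)=\sqrt3/2$ for $\rho$-almost every $x$. Moreover $\Lambda$ is almost surely nonempty and all its cells are minimal hexagons, so it is a triangular lattice of spacing one. Given $\rho$, its restrictions to two distant discs of radius two are independent, and each determines the whole lattice. Hence $\Lambda$ is deterministic given $\rho$, and (12) is its counting measure. This identifies $\rho$ as claimed.

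Finally, let $v\gg h$. By Lemma 4(b), $\rho$ is Lebesgue measure multiplied by a random constant $w$ of mean one. Then $S(\rho)=\sqrt\pi\,\mathbb E\,w^{3/2}\ge\sqrt\pi$, with equality only if $w=1$ almost surely. This completes the proofs of Theorems 1 and 2. ∎

## 3. Homogeneous flock vs optimal formations

### 3.1. Comparison of the costs

In [2] the best sinusoidal control and the homogeneous optimum both cost $\sqrt h$ to leading order. Theorem 1 measures how far they are from the $N$-body optimum (Table 2).

| Speed | Optimal formation | Homogeneous cost divided by $c_*$ |
|---|---|---|
| $v\ll h^{3/4}$ | crystal | $(2\pi/\sqrt3)^{1/2}\approx1.90$ |
| $h^{3/4}\ll v\ll h$ | ranks | $(\pi/2)^{1/2}\approx1.25$ |
| $v\gg h$ | uniform | $1$ |

*Table 2. Limiting cost ratios under (4).*

Alignment still accounts for almost all the steering in the strategies of Sec. 2.3. Holding the formation contributes only the last term of (6), a vanishing fraction of the total. Its benefit is indirect: it multiplies the number of contacts by $\kappa$, and so replaces $h$ by $\kappa h$.

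Files parallel to the motion would reduce contacts just as much as ranks do. In (6), however, they cost $v^2/h$ to maintain instead of $v^2/h^{3/2}$. For $v\gg h^{3/4}$, Lemma 4(a) rules them out for every strategy of cost $O(\sqrt h)$.

### 3.2. A finite swarm at weak noise

If $D\to0$ with the other physical parameters fixed, then $J\propto D^{-2}$ and $v\propto D^{-1}$, so $v\ll J^{3/4}$. In this case Lemmas 1 and 2 are sharp for every $N$.

Let $\alpha$ be the largest number of points on the torus with mutual distances at least one. Write $N=\alpha q+b$ with integers $q\ge0$ and $0\le b<\alpha$, and put

$$e(k)=(k-1)\sqrt k,\qquad E_N=b\,e(q+1)+(\alpha-b)\,e(q).$$

**Theorem 3.** *Fix $N$ and $L>2$. Suppose that $\alpha$ points fit on the torus with distances strictly larger than one, which excludes only a discrete set of $L$. If $J\to\infty$ and $v\ll J^{3/4}$, then $Nc_*/\sqrt J\to E_N$. For any strategies with $Nc/\sqrt J\to E_N$, the contact graph is, with probability tending to one, a disjoint union of $b$ cliques of size $q+1$ and $\alpha-b$ cliques of size $q$.*

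The proof is in Appendix D. The swarm splits into as many separate clusters as the domain allows, and makes them as equal as possible.

## 4. Discussion

With a finite collision range, the objective of [2] selects a spatial structure as well as alignment. Ranks arise although the cost depends only on distances and relative angles. Their origin is the constant speed of the agents, which makes the forward position much easier to hold than the sideways one.

Our results concern strong coupling and a collision cost that is uniform over a disc. The constants and the spacing are specific to this kernel. The order in Theorem 2 is local: it holds on every fixed window in the limit (4), and we do not prove long-range order at finite $h$. We also leave open the crossovers $v\asymp h^{3/4}$ and $v\asymp h$, where holding a formation costs as much as it saves. It would be interesting to know whether the ranks melt at a sharp value of $v/h$, and whether they survive when the agents can also control their speed.

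## Appendix A. Proof of Lemma 1

Mixing each $r_i$ with a small multiple of the uniform density does not increase $I_1$ or $I_2$, and changes $p_{ij}$ arbitrarily little. We may therefore assume $r_i>0$. Put $\mathbf b_i=\nabla\ln r_i(x_i)$.

We first let the angles range over $\mathbb R^N$. Let $\gamma$ be the centred Gaussian density with covariance $\Gamma$. Under $\gamma$, the mean of $\mathbf n(\theta_i)$ is a vector $\mathbf m=(m,0)$ that does not depend on $i$. The Ornstein–Uhlenbeck operator $\mathcal A=\Delta_\theta+\nabla\ln\gamma\cdot\nabla_\theta$ has spectral gap $1/\lambda$. Define

$$G=v\sum_i\mathbf b_i\cdot[\mathbf n(\theta_i)-\mathbf m],\qquad\chi=\int_0^\infty e^{t\mathcal A}G\,dt,$$

so that $\mathcal A\chi=-G$. By Mehler's formula, $\nabla_\theta\chi$ is smooth and bounded together with its derivatives. Set

$$P=\gamma(\theta)\prod_ir_i(x_i),\qquad f=\nabla_\theta(\ln\gamma+\chi).$$

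Then $\operatorname{div}_\theta(fP)-\Delta_\theta P=-GP$. This is (3) with $\mathbf n(\theta_i)$ replaced by $\mathbf n(\theta_i)-\mathbf m$, so the state is stationary in a moving frame.

We have $\langle|\nabla\ln\gamma|^2\rangle=\operatorname{Tr}\Gamma^{-1}$. The cross term in $\langle|f|^2\rangle$ vanishes, because $\chi$ is linear in the $\mathbf b_i$ and $\int\mathbf b_ir_i=0$. At fixed positions, two applications of the spectral gap give

$$\int|\nabla_\theta\chi|^2\gamma\le\lambda\int G^2\gamma\le\lambda^2\int|\nabla_\theta G|^2\gamma\le v^2\lambda^2\sum_i\bigl(\lambda b_{i,1}^2+b_{i,2}^2\bigr).$$

In the last step we used $\int\gamma\sin^2\theta_i\le\lambda$ and $\int\gamma\sin\theta_i\cos\theta_i=0$. We average over positions and use $1-\cos\theta\le\theta^2/2$ in the collision term. This bounds $\langle C\rangle$ by the right side of (5).

Finally, average both $P$ and $fP$ over simultaneous translations of all positions, and sum both over shifts of $\theta$ by $2\pi\mathbb Z^N$. The first operation removes the term $\mathbf m\cdot\sum_i\nabla_{x_i}P$, and the second makes the angles periodic. The resulting density is smooth and positive, and it solves (3) with the feedback given by the ratio of the two. The collision cost is unchanged. The control cost does not increase, since $|fP|^2/P$ is convex and homogeneous of degree one in $(fP,P)$. ∎

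## Appendix B. Proof of Lemma 2

Multiply (3) by $\ln P$ and integrate. The transport term vanishes, which leaves $\int|\nabla_\theta P|^2/P=\int f\cdot\nabla_\theta P$. By Cauchy–Schwarz, $\int|\nabla_\theta P|^2/P\le\langle|f|^2\rangle$. Integration by parts then gives the Cramér–Rao inequality

$$\langle\operatorname{div}_\theta y\rangle\le\langle|f|^2\rangle^{1/2}\langle|y|^2\rangle^{1/2}. \tag{B.1}$$

It holds for bounded vector fields $y$ that are smooth in the angles and merely measurable in the positions.

Let $K$ be the Laplacian matrix of the contact graph, let $M=K^{1/2}$, and let $z_j=e^{\mathrm i\theta_j}$. We choose

$$y_i=\sum_jM_{ij}\sin(\theta_j-\theta_i)=\operatorname{Im}\bigl[\bar z_i(Mz)_i\bigr].$$

Then

$$|y|^2\le|Mz|^2=z^*Kz=2\sum_{\text{edges }ij}[1-\cos(\theta_i-\theta_j)],$$

$$\operatorname{div}_\theta y=\operatorname{Tr}M-z^*Mz\ge\operatorname{Tr}M-\sqrt N\,|Mz|.$$

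Let $C_1$ and $C_2$ be the mean control and collision costs, so that $C_1+C_2=Nc$ and $\langle|Mz|^2\rangle=2C_2/J$. Inequality (B.1) yields

$$\sqrt J\,\langle\operatorname{Tr}M\rangle\le2\sqrt{C_1C_2}+\sqrt{2NC_2}\le N\bigl(c+\sqrt{2c}\bigr).$$

The trace of $M$ is the Laplacian-energy-like invariant of [18], and we bound it by a standard moment argument. Hölder's inequality for the spectral measure of $K$ at vertex $i$ gives $K_{ii}\le M_{ii}^{2/3}\,[(K^2)_{ii}]^{1/3}$. Since $K_{ii}=d_i$ and $(K^2)_{ii}=d_i^2+d_i$, we obtain $M_{ii}\ge d_i/\sqrt{d_i+1}$. This proves (7). ∎

## Appendix C. Proof of Lemma 4

For a configuration $Z=(x_i,\theta_i)_{i\le N}$, let $F[Z]$ be its snapshot, always taken from the same independent point $X$. Let $\psi$ be Lipschitz with compact support in $\mathbb R^2\times S^1$. Integrating over $X$ gives

$$\mathbb E\bigl|F[Z](\psi)-F[Z'](\psi)\bigr|\le C_\psi\;\mathbb E\,\frac1N\sum_i\min\{1,\operatorname{dist}(Z_i,Z_i')\}.$$

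We call $Z$ and $Z'$ *close* if the expectation on the right tends to zero. Close configurations have the same limiting snapshots.

**Removing the control.** Let $Z(t)$ be the stationary controlled process. Let $Y(t)$ be the uncontrolled process with $Y(0)=Z(0)$. Given $Z(0)$, the agents of $Y$ are independent. By Girsanov's theorem, the conditional law of $Z(s)$ has mean relative entropy at most $s\langle|f|^2\rangle/4\le sNc/2$ with respect to that of $Y(s)$.

We use Marton's inequality [19]: a law with relative entropy $H$ with respect to a product of $N$ measures can be coupled to that product so that, on average, at most $\sqrt{NH/2}$ coordinates differ. Here the expected fraction of differing agents is at most $\sqrt{sc}/2$. Hence $Z(s)$ and $Y(s)$ can be taken close whenever $s\sqrt h\to0$.

**Free spreading.** An uncontrolled heading is $\theta+\sqrt{2s}\,W_{t/s}$, where $W$ is a standard Wiener process. Expanding the sine and cosine, the displacement at time $s$ is

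$$\Bigl(vs-vs^2\int_0^1W_t^2\,dt\Bigr)\mathbf n(\theta)+\sqrt2\,vs^{3/2}\Bigl(\int_0^1W_t\,dt\Bigr)\mathbf n^\perp(\theta), \tag{C.1}$$

up to an error of mean size $O(vs^{5/2})$. The two components spread over a unit length in times $v^{-2/3}$ and $v^{-1/2}$. The latter is the known enhanced-dissipation time of swimmers [20].

For (a), take $s=\omega v^{-2/3}$, with $\omega\to\infty$ so slowly that $s\sqrt h\to0$ and $vs^2\to0$. We may drop the error and the term containing $W^2$. What remains is a deterministic forward step plus a sideways Gaussian step of diverging variance. A fixed sideways shift changes its law by $o(1)$ in total variation.

For (b), take $s=\omega v^{-1/2}$, with $\omega\to\infty$ so slowly that $s\sqrt h\to0$ and $vs^{5/2}\to0$. We drop only the error. The pair $(\int W,\int W^2)$ has a density on $\mathbb R^2$. To see this, write $W=G_1\eta_1+G_2\eta_2+W'$, where $G_1,G_2,W'$ are independent, $G_1$ and $G_2$ are standard Gaussians, and $\eta_1,\eta_2$ are orthonormal Cameron–Martin functions with $\int\eta_1\ne0=\int\eta_2$. Given $W'$, the first integral is a nonconstant affine function of $G_1$. Given also $G_1$, the second is a nonconstant quadratic function of $G_2$.

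Both coordinates of this pair are multiplied in (C.1) by diverging factors. By continuity of translations in $L^1$, shifts in any bounded set change the law of (C.1) by $o(1)$ in total variation, uniformly.

**Concentration.** In either case $Z(s)$, which has law $P$, is close to a configuration $Z'$ that has the initial headings and the simplified displacements. Given $Z(0)$, these displacements are independent. Let $T$ be a fixed shift of the kind stated in (a) or (b), and put $\psi'=\psi-\psi\circ T$.

Condition on $Z(0)$ and $X$. The conditional variance of $F[Z'](\psi')$ has expectation at most $C_\psi N/(\nu^2L^2)=C_\psi/\nu$. After integration over $X$, the absolute value of its conditional mean is at most $C_\psi$ times the total variation distance above. Both bounds tend to zero, so $F(\psi)=F(\psi\circ T)$ almost surely. Countable dense families of test functions and shifts now give (a) and (b).

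**Forward motion.** For (c), take $s=\sigma/v$. From (1),

$$\frac1N\sum_i\mathbb E\sup_{t\le s}|\theta_i(t)-\theta_i(0)|\le s\sqrt{2c}+O(\sqrt s)\to0.$$

Thus $Z(s)$ is close to the configuration obtained from $Z(0)$ by moving each agent forward by $\sigma$. Since $Z(0)$ and $Z(s)$ have the same law, (c) follows. ∎

## Appendix D. Proof of Theorem 3

Let $s_k$ be the largest possible minimum distance of $k$ points on the torus of side one. The hypothesis can fail only if $L=1/s_k$ for some $k$. These values form a discrete set, because $s_k\to0$.

**Upper bound.** Choose $\alpha$ small discs at mutual distances larger than one. Assign $q+1$ agents to each of $b$ discs and $q$ agents to each of the others. Let $r_i$ be supported in the disc of agent $i$. Choose $\sigma\le1$ with $\sigma^2\gg J^{-1/2}$ and $v\sigma^2\ll J^{1/4}$, which is possible because $v\ll J^{3/4}$.

Take $\Gamma$ block diagonal, with the block

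$$\frac1{\sqrt{Jk}}\Bigl(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^{\mathsf T}}k\Bigr)+\Bigl(\sigma^2-\frac{1-1/k}{\sqrt{Jk}}\Bigr)\mathbf 1\mathbf 1^{\mathsf T}$$

for a cluster of $k\ge1$ agents. Its diagonal entries equal $\sigma^2$. It has $k-1$ eigenvalues $(Jk)^{-1/2}$ and one of order $\sigma^2$. The cluster contributes $\frac12\sqrt J\,e(k)$ to each of the first two terms of (5), up to $O(\sigma^{-2})$. Hence

$$Nc_*\le\sqrt J\,E_N+O(\sigma^{-2}+v^2\sigma^4)=\sqrt J\,(E_N+o(1)).$$

**Lower bound.** Put $k_i=d_i+1$, so that the sum in (7) is $\sum_ie(k_i)/k_i$. The function $e$ is strictly convex on $[0,\infty)$ and $e(0)=0$. Let $A=e(q+1)-e(q)$ and $B=qA-e(q)$. Then $B\ge0$, and $B>0$ if $q\ge1$. For every integer $k\ge0$ we have $e(k)\ge Ak-B$, with equality only at $k=q$ and $k=q+1$.

The Caro–Wei inequality [14] states that $\sum_i1/k_i$ is at most the independence number of the graph, with equality only for a disjoint union of cliques. A contact graph has independence number at most $\alpha$. Therefore

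$$\sum_i\frac{e(k_i)}{k_i}\ge NA-B\sum_i\frac1{k_i}\ge NA-\alpha B=E_N.$$

If $q\ge1$, equality requires exactly $\alpha$ disjoint cliques, each of size $q$ or $q+1$. If $q=0$, it requires that there be no edges. In both cases this is the graph in the statement.

There are finitely many graphs on $N$ vertices, so for every other contact graph the sum exceeds $E_N$ by at least a fixed positive amount. For strategies with $c=O(\sqrt J)$, the term $\sqrt{2c}$ in (7) is $o(\sqrt J)$. Both assertions now follow from Lemma 2. ∎
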